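# Adaptive Channel Access in Unknown Environments: One Algorithm for Stochastic Channels, Oblivious Jammers and Jammers with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver selects $k$ of $n$ channels in each of $T$ slots. It does not know whether the channels are stochastic, jammed obliviously, or jammed in reaction to its last $m$ choices. Known algorithms that are optimal in the first two cases do not survive the third, and the usual remedy, mini-batching, gives up that optimality. We give one algorithm for all three cases. Given only a bound $M\ge m$, its regret is respectively $O((H+nM)\ln(nT))$, $O(\sqrt{knT})$ and $O((mk^2n)^{1/3}T^{2/3}+M\sqrt{knT})$. Here $H$ is the sum of the inverse gaps, and the last bound is on policy regret. We prove that the term $nM\ln T$ is necessary for $k\le n/2$. For $k=1$ and $m=M$, both terms of the last bound are necessary up to logarithmic factors.

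**Index Terms.** Online learning, semi-bandits, best of both worlds, policy regret, reactive jamming.

## I. Introduction

A receiver seldom knows why a channel is poor. The cause may be stationary fading, interference that ignores the receiver, or a jammer that reacts to its recent choices. Zhou and Jiang [1] proposed to handle these cases together, as a semi-bandit problem. They state regret bounds of order $k\sqrt{nT\ln n}$ against oblivious jammers and $nk\ln^3T/\Delta$ on stochastic channels with minimum gap $\Delta$. Zimmert, Luo and Wei [2] later obtained the optimal rates in both cases.

The third case has remained separate. Against a jammer with memory $m$, the bound of [1] has order $(m+1)(k^2n\ln n)^{1/3}T^{2/3}$. It concerns a different algorithm, which holds every choice for about $T^{1/3}$ slots, following [3]. The other two guarantees do not apply to that algorithm. The designer must therefore still decide in advance whether the jammer has memory.

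We remove this decision and quantify the cost of doing so. The contributions are as follows.

*1)* One algorithm, which does not know $T$, attains the three bounds in the abstract. For constant $M$ and $k\le n/2$, it matches the optimal stochastic and oblivious rates of [2]. It also has $O(T^{2/3})$ policy regret.

*2)* The coefficient of $T^{2/3}$ grows as $m^{1/3}$ in the true, unknown memory. In [1] it grows as $m+1$.

*3)* We prove lower bounds for the terms that involve $M$. In particular, no algorithm with $O(\ln T)$ stochastic regret has sublinear worst-case policy regret for every memory length. A version of our algorithm with stochastic regret $O(\ln T\ln\ln T)$ does.

*4)* The regret remains polylogarithmic when the channels are stochastic except for arbitrary attacks after each hop.

Section II reviews earlier work, and Section III gives the model. Section IV describes the algorithm. Section V states the results, and Section VI proves them. Section VII discusses computation, and Section VIII concludes.

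## II. Related Works

Simultaneous stochastic and adversarial guarantees began with [4] and were developed in [5]–[8]. For $k$ of $n$ channels with $k\le n/2$, Theorem 3 of [2] gives $O(H(\ln T+\ln^2n))$ and $O(\sqrt{knT})$, with optimal leading terms. Later work adds adaptivity to variances [9] and faster implementations [10]. These papers study external regret, which evaluates a competing strategy on the losses provoked by the learner. Policy regret [3] evaluates it on the losses that it would itself have provoked. Against an adversary with memory, the two cannot in general be minimized together [11]. We use policy regret throughout. Without memory the two notions coincide.

The exponent $2/3$ is necessary for policy regret even with memory one [12]. See [13] for the logarithmic factor in the related problem with switching costs. The closest combined guarantees also concern switching costs [14], [15]. There the cost is known and switching does not distort the observations. Here the receiver must discover whether hopping has a cost, and what it sees just after a hop can be misleading.

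We borrow several tools.

- The base learner combines the regularizer of [16] with implicit exploration [17].
- The coin pattern that separates warm-up from measurement is similar to that of [18].
- Paying for a phase with the gains of the preceding one is an idea from [19].
- The stochastic procedure uses the hybrid regularizer of [2], centered estimates with a log-barrier [8], [9], and self-bounding [7], [8].
- The lower bounds use a late change of environment as in [6], multi-scale noise as in [12], and a trade-off argument in the style of [20].

## III. Problem Formulation

### A. System Model

Let $1\le k<n$. A *strategy* is a set of $k$ channels, identified with its indicator vector. The convex hull of the strategies is $\mathcal P=\{p\in[0,1]^n:\sum_fp(f)=k\}$. In slot $t$ the receiver plays a strategy $x_t$. It observes and suffers the losses $\ell_t(f)\in[0,1]$ for $f\in x_t$.

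Channel $f$ is *$m$-settled* at slot $t$ if $f\in x_s$ for all $\max(1,t-m)\le s\le t$. An environment has *memory $m$* if there is a sequence $\bar\ell_t\in[0,1]^n$, fixed in advance, such that
$$\ell_t(f)=\bar\ell_t(f)\quad\text{whenever $f$ is $m$-settled at }t.$$
All other losses are arbitrary functions of $x_1,\dots,x_t$. The environment may be drawn at random, independently of the receiver's random choices.

For $k=1$ this includes every $m$-memory-bounded adversary of [3]. For $k>1$ it includes every such adversary whose loss on a channel depends only on the recent use of that channel. Some restriction is needed when $k>1$. Otherwise a jammer could give zero loss only when one secret strategy is repeated, and force policy regret of order $k\min\{T,\binom nk\}$.

### B. The Channel Hopping Problem

A receiver that always plays $u$ suffers $\langle u,\bar\ell_t\rangle$ in slot $t$. The policy regret is therefore
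$$R(T)=\max_u\ \mathbb E\sum_{t=1}^T\big(\langle x_t,\ell_t\rangle-\langle u,\bar\ell_t\rangle\big).$$

### C. The Four Regimes

*1) Oblivious jammer.* Here $m=0$ and $\bar\ell$ is arbitrary.

*2) Jammer with memory.* Here $m\ge1$ and $\bar\ell$ is arbitrary.

*3) Stochastic regime.* Here $m=0$, and the vectors $\bar\ell_t$ are i.i.d. with mean $\mu$. Channels may be correlated. Label them so that $\mu(1)\le\dots\le\mu(n)$, and assume $\mu(k)<\mu(k+1)$. Put
$$\Delta(f)=\mu(f)-\mu(k),\qquad \Delta_{\min}=\Delta(k+1),\qquad H=\sum_{f>k}\frac1{\Delta(f)}.$$

*4) Reactively contaminated stochastic regime.* The vectors $\bar\ell_t$ are as in 3), but $m\ge1$. Unsettled losses in slot $t$ may also depend on $\bar\ell_1,\dots,\bar\ell_t$.

## IV. The Audit-and-Certify Algorithm

The only parameter is the *design memory* $M\ge1$. We round it up to a power of $4$, which affects only constants.

The algorithm, called AC, runs in epochs $r=0,1,2,\dots$. Epoch $r$ executes $\mathsf{Audit}(4^r)$ and then $\mathsf{Certify}(Z_r)$, where $Z_r=2^r\sqrt{kn}$. The first procedure supplies the adversarial rates. The second costs $O(Z_r)$ in every regime, and on stochastic channels it lasts for a very long time once $Z_r$ is large.

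**Algorithm 1: $\mathsf{Base}(h)$, for $h>0$.** Set $\gamma=\sqrt{k/(nh)}$. In round $j$:

1. Compute $q_j=\arg\min_{q\in\mathcal P}\big\{\langle q,\sum_{i<j}\hat o_i\rangle-2\sqrt h\sum_f\sqrt{q(f)}\big\}$, and draw a strategy $v_j$ with mean $q_j$.
2. Receive $o_j(f)\in[0,1]$ for $f\in v_j$. Set $\hat o_j(f)=v_j(f)o_j(f)/(q_j(f)+\gamma)$.

The next procedure runs two copies of $\mathsf{Base}$. A *worker* hops quickly, while an *auditor* uses only settled observations. If the auditor does much better than the receiver as a whole, the worker is slowed down. Such an alarm need not indicate memory. However, we will show that an unnecessary alarm comes with enough negative regret to pay for the slowdown.

**Algorithm 2: $\mathsf{Audit}(N)$.** The procedure ends after exactly $N$ slots. Let $\nu=kN/n$. If $M>\sqrt\nu$, run $\mathsf{Base}(N)$ with one round per slot.

Otherwise run stages $\tau=1,4,16,\dots$, and put $B_\tau=\sqrt{knN\tau}$. A stage with $\tau\ge\nu$ plays a fixed strategy to the end. A stage with $\tau<\nu$ sets
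$$s=\max(M,\tau),\qquad\alpha=\frac{\tau}{2s},\qquad w=\alpha(1-\alpha),\qquad h=\frac{\alpha N}s,$$
and starts a new worker $\mathsf{Base}(N/\tau)$ and a new auditor $\mathsf{Base}(h)$.

The stage is divided into cells $c=1,2,\dots$ of $s$ slots. In cell $c$, draw $\zeta_c\sim\mathrm{Bernoulli}(\alpha)$ and put $\chi_c=\zeta_{c-1}(1-\zeta_c)$, with $\zeta_0=0$.

1. *Warm-up cell* ($\zeta_c=1$). Play the auditor's current strategy and give no feedback.
2. *Measured cell* ($\chi_c=1$). Play the auditor's current strategy and give it the average losses over the cell. It then draws its next strategy.
3. *Working cell* (otherwise). Run $s/\tau$ rounds of the worker. Hold each strategy for $\tau$ slots and feed back the average losses.

Let $Y_c$ be the total loss in cell $c$. After cell $c$, raise an *alarm* and start the next stage if
$$\sum_{i\le c}(w-\chi_i)Y_i>KB_\tau .$$
The absolute constant $K$ is fixed after Lemma 10.

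The last procedure uses $\lambda=\sqrt{\ln(en)}$, $\theta_c=\sqrt{c/M}$, and
$$\phi(q)=2(\sqrt q-q)-\lambda^{-1}(1-q)\ln(1-q),\qquad g(q)=\phi(q)+\lambda q(1-q),$$
$$\psi_c(q)=-\theta_c\phi(q)-8\ln\big(q(1-q)\big).$$

**Algorithm 3: $\mathsf{Certify}(Z)$.** Put $\beta=Z/M$ and $c_{\max}=\lfloor e^{\beta/n}/n\rfloor$. Return immediately if $c_{\max}=0$. Cells now have $M$ slots. We write $x_c$ for the strategy in cell $c$, and $\ell_c,\bar\ell_c$ for averages over that cell.

1. Cover the channels by $\lceil n/k\rceil$ strategies, and hold each for $1+\lceil\ln4n\rceil$ cells. Let $a(f)$ be the average loss of $f$ during one hold containing it, omitting the first cell.
2. Number the subsequent cells $0,1,2,\dots$, and choose any strategy $y_0$. For $c\ge1$, at the end of cell $c-3$ (before cell $0$ if $c\le2$), compute
$$p_c=\arg\min_{p\in\mathcal P}\Big\{\Big\langle p,\ a+\sum_{1\le i<c,\ i\equiv c\ (\mathrm{mod}\ 3)}\hat\ell_i\Big\rangle+\sum_f\psi_c(p(f))\Big\},$$
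and draw a strategy $y_c$ with mean $p_c$.
3. In cell $c$, draw a fair bit $\zeta_c$ and play $x_c=y_{c+\zeta_c}$.
4. After cell $c\ge1$, put $\chi_c=\zeta_{c-1}(1-\zeta_c)$ and $e_c=\ell_c-a$. Let $U_c$ be the set of channels on which $y_{c-1},y_c,y_{c+1}$ do not all agree. Compute
$$\hat\ell_c(f)=a(f)+\frac{4\chi_cy_c(f)e_c(f)}{p_c(f)},\qquad W_c=\sum_{f\in U_c}\big(x_c(f)-4\chi_cy_c(f)\big)e_c(f),$$
$$z_c=\sum_f\Big[\frac{g(p_c(f))}{M\theta_c}+\chi_cy_c(f)e_c(f)^2\min\Big\{1,\frac{g(p_c(f))}{p_c(f)\theta_c}\Big\}\Big].$$
5. Return two cells after the first $c$ for which $\sum_{i\le c}z_i>\beta$ or $\sum_{i\le c}W_i>\beta$, and at the latest after cell $c_{\max}$.

Every unobserved loss in these formulas has coefficient zero. The quantities $z_c$ account for the cost of learning, and the $W_c$ account for the cost of hopping.

## V. Performance Results in Different Regimes

Throughout, $C$ and $c_0$ denote positive absolute constants whose values may change. Theorems 1–4 concern the same algorithm AC and hold for every $T\ge1$.

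### A. Adversarial Regimes

**Theorem 1.** Against an oblivious jammer, for every choice of $M$,
$$R(T)\le C\sqrt{knT}.$$

**Theorem 2.** Against a jammer with memory $1\le m\le M$,
$$R(T)\le C\Big((mk^2n)^{1/3}T^{2/3}+M\sqrt{knT}\Big).$$

The first term is the bound obtained by mini-batching with the batch length tuned to the true $m$.

### B. Stochastic Regime

**Theorem 3.** In the stochastic regime,
$$R(T)\le C(H+nM)\ln(nT).$$

If $k\le n/2$, then $n\le2H$. For constant $M$ the bound is then $O(H\ln(nT))$.

### C. Reactively Contaminated Stochastic Regime

**Theorem 4.** Let $1\le m\le M$ and
$$V=(H+nM)\Big(1+\frac m{M\Delta_{\min}}\Big)\ln(nT).$$
In this regime, $R(T)\le C\big(MV+(m/n)^{1/3}V^{4/3}\big)$. For a fixed instance this is $O(\ln^{4/3}T)$.

### D. No Known Bound on the Memory

**Theorem 5.** In epoch $r$, take $M$ to be the least power of $4$ that is at least $r+1$. Then Theorem 1 still holds. For every fixed memory $m\ge1$,
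$$R(T)\le C(mk^2n)^{1/3}T^{2/3}+o(T^{2/3}).$$
For every stochastic environment and all sufficiently large $T$, $R(T)\le C(H+n\ln\ln T)\ln T$.

### E. Lower Bounds

**Theorem 6.** Suppose that an algorithm, run without knowledge of $T$, has worst-case regret $o(T)$ over environments with memory $M$. Then in every stochastic environment
$$\liminf_{T\to\infty}\frac{R(T)}{\ln T}\ge\frac{\mu(k)(n-k)M}{16}.$$

Consider independent Bernoulli channels. By [21], an algorithm with subpolynomial regret on all such instances has
$$\liminf_{T\to\infty} \frac{R(T)}{\ln T}\ge\sum_{f>k}\frac{\Delta(f)}{\mathrm{kl}(\mu(f),\mu(k))}.$$
This is $\Omega(H)$ when the means lie in $[1/4,3/4]$. On these instances, with $k\le n/2$, the coefficient $H+nM$ in Theorem 3 is therefore optimal up to a constant. Theorem 6 also shows that any algorithm with stochastic regret $O(H\ln T)$, including that of [2], loses sublinear policy regret once the memory exceeds a constant.

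**Theorem 7.** Let $k=1$, $R_0\ge1$ and $M\le R_M\le T/200$. Suppose that an algorithm has $R(T)\le R_0$ against all oblivious jammers, and $R(T)\le R_M$ in all environments with memory $M$. Then
$$R_M\ge c_0\frac{(Mn)^{1/3}T^{2/3}}{\ln T}\qquad\text{and}\qquad R_0R_M\ge c_0\frac{MnT}{\ln^3T}.$$

The first inequality extends the bound of [12] to memory $M$. The second shows that optimal oblivious regret forces the term $M\sqrt{nT}$, up to logarithmic factors.

## VI. Proofs of Regrets in Different Regimes

Fix $T$ and a comparator $u$. The regret of a procedure or stage is the sum of $\langle x_t,\ell_t\rangle-\langle u,\bar\ell_t\rangle$ over its slots up to $T$. Expectations are conditional on the history at its start. In Lemmas 9–12 we also condition on the environment, so that $\bar\ell$ is deterministic.

### A. The Adversarial Regimes

**Lemma 8.** If $\xi_c$ is $\mathcal F_c$-measurable and $\mathbb E[\xi_c\mid\mathcal F_{c-2}]=0$, then
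$$\mathbb E\max_j\Big|\sum_{c\le j}\xi_c\Big|\le4\Big(\sum_c\mathbb E\xi_c^2\Big)^{1/2}.$$

*Proof.* The even terms and the odd terms each form a martingale difference sequence. Apply Doob's $L^2$ inequality to each. ∎

**Lemma 9.** Run $\mathsf{Base}(h)$ for $J$ rounds. The feedback may depend on $v_j$. Suppose that $o_j(f)\le\bar o_j(f)$ for $f\in v_j$, where the nonnegative vectors $\bar o_j$ are deterministic. Then $\|q_{j+1}-q_j\|_1\le4k/\sqrt h$, and
$$\mathbb E\max_{0\le J'\le J}\sum_{j\le J'}\big(\langle v_j,o_j\rangle-\langle u,\bar o_j\rangle\big)\le3\sqrt{kn}\Big(\sqrt h+\frac J{\sqrt h}\Big).$$

*Proof.* Let $F(x)=1$ for $x\le\sqrt h$, and $F(x)=h/x^2$ otherwise. Then $q_j(f)=F(\sum_{i<j}\hat o_i(f)-\pi_j)$, where $\pi_j$ makes the coordinates sum to $k$. Since $\hat o_j\ge0$, we may take $\pi_{j+1}\ge\pi_j$. The function $F$ is nonincreasing, and $|F'|\le2F^{3/2}/\sqrt h$. Hence
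$$q_j(f)-q_{j+1}(f)\le\frac{2q_j(f)^{3/2}\hat o_j(f)}{\sqrt h}\le\frac{2v_j(f)}{\sqrt h}.$$
This proves the first claim.

The be-the-leader inequality gives $\sum_{j\le J'}\langle q_{j+1}-u,\hat o_j\rangle\le2\sqrt{hkn}$. Also, $\langle v_j,o_j\rangle=\langle q_j,\hat o_j\rangle+\gamma\sum_f\hat o_j(f)$. The sum in the lemma is therefore at most
$$2\sqrt{hkn}+\sum_{j\le J}\sum_f\Big(\frac{2q_j(f)^{3/2}\hat o_j(f)^2}{\sqrt h}+\gamma\hat o_j(f)\Big)+\sum_{f\in u}\sum_{j\le J'}\big(\hat o_j(f)-\bar o_j(f)\big).$$
The middle term has expectation at most $3J\sqrt{kn/h}$.

For the last term, $x/(1+x)\le\ln(1+x)$ gives
$$e^{\gamma\hat o_j(f)}\le1+\gamma v_j(f)\bar o_j(f)/q_j(f).$$
Thus $\exp\big(\gamma\sum_{j\le J'}(\hat o_j(f)-\bar o_j(f))\big)$ is a supermartingale. By Ville's inequality, the maximum of each inner sum has expectation at most $1/\gamma$. Finally, $k/\gamma=\sqrt{hkn}$. ∎

**Lemma 10.** Let $0\le m\le M$ and $K\ge1$. Stage $\tau$ of $\mathsf{Audit}(N)$ has expected regret at most
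$$CK\big(B_\tau+M\sqrt{knN/\tau}\big).\tag{1}$$
If $kNm/\tau\le B_\tau$, its expected regret is also at most
$$C_1B_\tau-KB_\tau\,\mathbb P(\text{the stage raises an alarm by slot }T),\tag{2}$$
where $C_1\ge1$ is an absolute constant independent of $K$.

*Proof.* Write $B=B_\tau$. If $\tau\ge\nu$, the regret is at most $kN\le B$ and there is no alarm. Otherwise $M\le\sqrt\nu$ and $\tau<\nu$, so
$$ks\le B,\qquad ks\sqrt h\le B.$$
An incomplete last cell costs at most $B$. Let $\sigma\le N/s$ be the number of complete cells. Every maximal inequality below is applied to the stage continued for $N/s$ cells without alarms, so its constant does not depend on $K$.

Let $\bar L_c$ be the sum of $\bar\ell_t$ over cell $c$. Write
$$D=\sum_{c\le\sigma}\big(Y_c-\langle u,\bar L_c\rangle\big)=X_0+X_1+X_2,$$
where the three terms collect the working, measured and warm-up cells. The final value $A$ of the alarm statistic satisfies
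$$A=wD-X_1+\Xi,\qquad \Xi=\sum_{c\le\sigma}(w-\chi_c)\langle u,\bar L_c\rangle.\tag{3}$$
We claim that
$$\mathbb E|\Xi|+\mathbb EX_1^+\le CB,\qquad \mathbb EX_0^++\mathbb EX_2^+\le CB+2kNm/\tau.\tag{4}$$

*The term $\Xi$.* For $c\ge2$, the variable $\chi_c$ has mean $w$ given the history through cell $c-2$. Lemma 8 gives $\mathbb E|\Xi|\le ks+4ks\sqrt h$.

*The terms $X_1$ and $X_0$.* Condition on all the bits $\zeta_c$. A measured cell follows $s\ge m$ slots with the same strategy, so all its observations are settled. The number $J$ of measured cells satisfies $\mathbb EJ\le h$. Lemma 9 gives $\mathbb EX_1^+\le6s\sqrt{knh}\le6B$.

The worker's feedback exceeds the corresponding average of $\bar\ell$ by at most $m/\tau$. Lemma 9 therefore gives $\mathbb EX_0^+\le6B+kNm/\tau$.

*The term $X_2$.* Let $y_c$ be the auditor's strategy at the start of cell $c$. Put
$$P=\sum_{c\le\sigma}\langle y_c-u,\bar L_c\rangle,\qquad P'=\sum_{2\le c\le\sigma}\langle y_{c-1}-u,\bar L_c\rangle,\qquad\bar X_2=\sum_{c\le\sigma}\zeta_c\langle y_c-u,\bar L_c\rangle.$$
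Then $X_2\le\bar X_2+kNm/s$. If $\chi_c=1$, then $y_c=y_{c-1}$, and $y_{c-1}$ is known at the end of cell $c-2$. Two applications of Lemma 8 give
$$\mathbb E|\bar X_2-\alpha P|+\mathbb E|X_1-wP'|\le CB.$$

To compare $P$ with $P'$, condition on the bits again, and let $c_1<c_2<\cdots$ be the measured cells. Apart from the term $c=1$, the difference $P-P'$ is a partial sum of $\langle v_{j+1}-v_j,\bar L_{c_j+1}\rangle$, where the $v_j$ are the auditor's draws. Use
$$v_{j+1}-v_j=(q_{j+1}-q_j)+(v_{j+1}-q_{j+1})-(v_j-q_j).$$
By Lemma 9, the first part contributes at most $4ksJ/\sqrt h$ in absolute value. Each other part gives a martingale with at most $J$ increments of size at most $ks$. Hence
$$\mathbb E|P-P'|\le ks+8ks\sqrt h\le9B.$$
Since $\alpha/w\le2$, it follows that $\mathbb E\bar X_2^+\le2\mathbb EX_1^++CB$. This proves (4).

The alarm rule ensures $A\le(K+1)B$. By (3) and (4), $w\,\mathbb ED\le CKB$. Since $1/w\le4\max(1,M/\tau)$, we obtain (1).

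If an alarm occurs, then $A>KB$, and (3) gives
$$(1-w)D=X_0+X_2+\Xi-A\le X_0^++X_2^++|\Xi|-KB.$$
Whether or not it occurs, we therefore have
$$D\le2\big(X_0^++X_1^++X_2^++|\Xi|\big)-KB\,\mathbf 1\{\text{alarm}\}.$$
Taking expectations and using (4) proves (2). ∎

We now fix $K=2C_1$.

**Lemma 11.** If $m=0$, then $\mathsf{Audit}(N)$ has expected regret at most $C\sqrt{knN}$. If $1\le m\le M$, its expected regret is at most $C\big((mk^2n)^{1/3}N^{2/3}+M\sqrt{knN}\big)$.

*Proof.* If $M>\sqrt\nu$, use Lemma 9 for $m=0$, and $kN\le M\sqrt{knN}$ for $m\ge1$.

Otherwise let $\tau^*$ be the least element of $\{1,4,16,\dots\}$ with $kNm/\tau^*\le B_{\tau^*}$. We have $KB_\tau=C_1B_{4\tau}$, and stage $4\tau$ starts only after an alarm in stage $\tau$. The bounds (2), weighted by the probabilities of starting each stage, therefore telescope. All stages $\tau\ge\tau^*$ together cost at most $C_1B_{\tau^*}$.

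If $m=0$, then $\tau^*=1$ and we are done. If $m\ge1$, the earlier stages cost at most $C(B_{\tau^*}+M\sqrt{knN})$ by (1). Finally,
$$B_{\tau^*}\le\sqrt{knN}+2(mk^2n)^{1/3}N^{2/3}.\qquad∎$$

**Lemma 12.** For $0\le m\le M$, the expected regret of $\mathsf{Certify}(Z)$ is at most $CZ$.

*Proof.* We may assume $c_{\max}\ge1$, so that $\beta\ge n\ln n$. Step 1, cell $0$ and an incomplete last cell together cost at most $CnM\ln n\le CZ$.

Let $1,\dots,\sigma$ be the remaining complete cells. Then $\sigma\le\bar c:=\min(c_{\max},T)$. Since $0\le z_c\le3n\lambda$ and $|W_c|\le3k$, step 5 ensures
$$\sum_{c\le\sigma}z_c\le C\beta,\qquad\sum_{c\le\sigma}W_c\le C\beta.\tag{5}$$
Because of the two-cell delay, the event $\{c\le\sigma\}$ is determined before $y_c$ is drawn. If $\chi_c=1$, then $x_{c-1}=x_c=y_c$, so $\ell_c=\bar\ell_c$ on $y_c$. Thus $\hat\ell_c$ has mean $\bar\ell_c$ given the history before that draw.

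*Cost of learning.* Let $D_{\psi_c}$ denote the Bregman divergence of $\psi_c$, and put
$$S_c=\sum_f\sup_{0<q<1}\big\{(p_c(f)-q)(\hat\ell_c(f)-a(f))-D_{\psi_c}(q,p_c(f))\big\}.$$
Fix $f$, and write $p=p_c(f)$ and $d=\hat\ell_c(f)-a(f)$. By Taylor's theorem for the convex conjugate of $\psi_c$, the corresponding summand equals $d^2/(2\psi_c''(q))$ for some $q$ with
$$|\psi_c'(q)-\psi_c'(p)|\le|d|\le4/p.$$
The derivative $\psi_c'$ is the sum of the increasing functions $-\theta_c\phi'(q)$, $-8/q$ and $8/(1-q)$. The second of these forces $q\le2p$. The third forces $1-q\le2(1-p)$ when $p>1/2$, and this inequality is trivial otherwise. Consequently,
$$\psi_c''(q)\ge\frac2{p^2}+\theta_c\Big(\frac1{2(2p)^{3/2}}+\frac1{2\lambda(1-p)}\Big)\ge\frac2{p^2}+\frac{c_0\theta_c}{p\,g(p)}.$$
The last step uses $g(p)\ge\sqrt p/2$ for $p\le1/2$, and $pg(p)\ge\lambda(1-p)/4$ for $p>1/2$. Hence $S_c\le Cz_c$.

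Define
$$\Phi_c=\min_{p\in\mathcal P}\Big\{\Big\langle p,\sum_{1\le i\le c,\ i\equiv c\ (\mathrm{mod}\ 3)}\hat\ell_i\Big\rangle+\sum_f\psi_c(p(f))\Big\},$$
and put $\Phi_c=\theta_c=0$ for $c\le0$. The optimality of $p_c$ gives
$$\Phi_c\ge\Phi_{c-3}+\langle p_c,\hat\ell_c\rangle-(\theta_c-\theta_{c-3})\sum_f\phi(p_c(f))-S_c.$$
Here $\theta_c-\theta_{c-3}\le3/(M\theta_c)$ and $0\le\phi\le g$. Sum over each residue class. For every $v\in\mathcal P\cap(0,1)^n$, we get
$$\sum_{c\le\sigma}\langle p_c-v,\hat\ell_c\rangle\le-24\sum_f\ln\big(v(f)(1-v(f))\big)+C\sum_{c\le\sigma}z_c.$$
Take $v=(1-1/\bar c)u+\frac{k}{n\bar c}\mathbf 1$. Both $v(f)$ and $1-v(f)$ are at least $1/(n\bar c)$. Replacing $v$ by $u$ changes the total loss under $\bar\ell$ by at most $k$. Taking expectations,
$$\mathbb E\sum_{c\le\sigma}\langle y_c-u,\bar\ell_c\rangle=\mathbb E\sum_{c\le\sigma}\langle p_c-u,\bar\ell_c\rangle\le C\Big(n\ln(n\bar c)+\mathbb E\sum_{c\le\sigma}z_c\Big).\tag{6}$$
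By (5) and the definition of $c_{\max}$, this is at most $C\beta$.

*Cost of hopping.* A channel outside $U_c$ either belongs to neither of $x_c,y_c$, or belongs to both and is settled throughout cell $c$. Therefore
$$\langle x_c,\ell_c\rangle-\langle y_c,\bar\ell_c\rangle=W_c+\langle x_c-y_c,a\rangle+(4\chi_c-1)\sum_{f\in U_c}y_c(f)\big(\bar\ell_c(f)-a(f)\big).$$
Let $\mathcal F_{c-2}$ be the history just before $\zeta_{c-1}$ is drawn. It determines $y_{c-1},y_c,y_{c+1}$ and the event $\{c\le\sigma\}$. Given $\mathcal F_{c-2}$, the last term has mean zero. The middle term has mean $\frac12\langle y_{c+1}-y_c,a\rangle$, and these means telescope to at most $k$.

By (5), the expected sum of the left side is at most $C\beta$. Add (6) and multiply by the cell length $M$. ∎

*Proof of Theorems 1 and 2.* If epoch $r$ starts by slot $T$, then $4^r\le4T$. Sum the bounds of Lemmas 11 and 12 over these epochs. Each resulting series is geometric. ∎

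### B. The Stochastic Regimes

Define $V$ as in Theorem 4, now allowing $m=0$.

**Lemma 13.** In regimes 3) and 4), if $m\le M$ and $Z\ge C_2V$ for a suitable absolute constant $C_2$, then $\mathsf{Certify}(Z)$ returns before slot $T$ with probability at most $1/4$.

*Proof.* For large $C_2$ we have $c_{\max}\ge T$, so only the two tests can cause an early return. Step 1 uses settled losses. By Hoeffding's inequality, $\|a-\mu\|_\infty\le M^{-1/2}$ with probability at least $15/16$. Condition on such an $a$. Then
$$\mathbb E\big(\bar\ell_c(f)-a(f)\big)^2\le2/M.\tag{7}$$
Take $u=\{1,\dots,k\}$, and set
$$Q=\mathbb E\sum_{c\le\sigma}\sum_{f>k}\Delta(f)p_c(f),\qquad \Lambda=(n+H/M)\ln(nT).$$
The left side of (6) is at least $Q$.

*The first test.* For $p\in\mathcal P$, let $b=\sum_{f>k}p(f)=\sum_{f\le k}(1-p(f))$. Jensen's inequality gives
$$\sum_{f\le k}(1-p(f))\ln\frac1{1-p(f)}\le b\ln\frac kb\le\lambda^2b+\sqrt b.$$
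Use also $\sqrt q-q\le1-q$ for the channels $f\le k$, and $\phi(q)\le2\sqrt q$ for the others. This yields
$$\sum_fg(p(f))\le C\sum_{f>k}\big(\sqrt{p(f)}+\lambda p(f)\big).$$
By (7), the mean of $z_c$ given the history before $y_c$ is drawn is at most $2\sum_fg(p_c(f))/\sqrt{cM}$. With $n_f=\sum_{c\le\sigma}p_c(f)$, we have
$$\sum_{c\le\sigma}\sqrt{p_c(f)/c}\le\sqrt{n_f(1+\ln T)},\qquad\sum_{c\le\sigma}p_c(f)/\sqrt c\le2\sqrt{n_f}.$$
The Jensen and Cauchy–Schwarz inequalities now give $\mathbb E\sum_{c\le\sigma}z_c\le C\sqrt{HQ\ln(nT)/M}$. Substitute this into (6) and solve for $Q$. The result is
$$Q+\mathbb E\sum_{c\le\sigma}z_c\le C\Lambda.\tag{8}$$

*The second test.* Put $\delta_i=\sum_{f>k}\Delta(f)y_i(f)$. Then
$$|U_c|\le2\sum_{i=c-1}^{c+1}|y_i\setminus u|,\qquad|y_i\setminus u|^2\le H\delta_i,\qquad|y_i\setminus u|\le\delta_i/\Delta_{\min}.$$
Since $\mathbb E\sum_{i=0}^{\sigma+1}\delta_i\le Q+2k\le C\Lambda$, it follows that
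$$\mathbb E\sum_{c\le\sigma}|U_c|^2\le CH\Lambda,\qquad\mathbb E\sum_{c\le\sigma}|U_c|\le C\Lambda/\Delta_{\min}.$$

Let $\bar W_c$ be $W_c$ with $\ell_c$ replaced by $\bar\ell_c$. Only the first $m$ slots of a cell can be unsettled, so $|W_c-\bar W_c|\le m|U_c|/M$. Include past values of $\bar\ell$ in the filtration. By (7),
$$\mathbb E[\bar W_c\mid\mathcal F_{c-2}]=\tfrac12\langle y_{c+1}-y_c,\mu-a\rangle,\qquad\mathbb E[\bar W_c^2\mid\mathcal F_{c-2}]\le18|U_c|^2/M.$$
The conditional means telescope. Lemma 8 gives
$$\mathbb E\max_{j\le\sigma}\Big|\sum_{c\le j}W_c\Big|\le k+C\sqrt{\frac{H\Lambda}M}+\frac{Cm\Lambda}{M\Delta_{\min}}\le\frac{CV}M.\tag{9}$$

By (8), (9) and Markov's inequality, the probability that either test fires is at most $CV/Z$. This is at most $1/8$ for large $C_2$. ∎

*Proof of Theorems 3 and 4.* Let $r^*$ be the first index with $Z_{r^*}\ge C_2V$. Then $Z_{r^*}\le CV$. By Lemma 13, epoch $r^*+j$ starts by slot $T$ with probability at most $4^{-j}$.

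By Lemmas 11 and 12, an epoch $r$ that starts costs at most $CZ_r$ when $m=0$. When $m\ge1$, it costs at most $C\big(MZ_r+(m/n)^{1/3}Z_r^{4/3}\big)$. Sum over $r$, using $\sum_j4^{-j}2^{4j/3}<\infty$. ∎

### C. No Known Bound on the Memory

*Proof of Theorem 5.* The bounds of Lemmas 11 and 12 for $m=0$ do not depend on $M$, so Theorem 1 persists.

Each epoch has a deterministic maximum length. The finitely many epochs whose design memory is below $m$ therefore cost a constant depending only on $n,k,m$. In the other epochs $M\le4(r+1)$, so the terms $M\sqrt{knN}$ sum to $O(\sqrt{knT}\ln T)=o(T^{2/3})$.

In the stochastic regime, Lemma 13 applies from the first index $r^*$ with $Z_{r^*}\ge C_2(H+4n(r^*+1))\ln(nT)$ onward. For a fixed instance and large $T$, we have $r^*\le2\log_2\ln T$. The proof of Theorem 3 then gives the stated bound. ∎

### D. The Lower Bounds

*Proof of Theorem 6.* Assume $\mu(k)>0$ and fix $f>k$. Put $\rho=4\Delta(f)/\mu(k)$, $t_0=M$, $t_{i+1}=\lceil(1+\rho)t_i\rceil$ and $L_i=t_{i+1}-t_i$.

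Modify the stochastic environment so that, after slot $t_i$, channel $f$ has loss zero whenever it is $M$-settled. The new environment has memory $M$. Let $E_i$ be the event that $f$ is never $M$-settled during $(t_i,t_{i+1}]$. It has the same probability in both environments.

Write $\mu^*=\sum_{j\le k}\mu(j)$. In the modified environment, the receiver's expected loss through slot $t_{i+1}$ is at least $\mu^*t_{i+1}-\mu(k)L_i\mathbb P(E_i^c)$. The strategy $\{1,\dots,k-1,f\}$ has expected loss $\mu^*t_{i+1}+\Delta(f)t_i-\mu(k)L_i$. The regret is therefore at least
$$\mu(k)L_i\mathbb P(E_i)-\Delta(f)t_i\ge\Delta(f)t_i\big(4\mathbb P(E_i)-1\big).$$
By assumption the regret is at most $o(t_i)$. Hence $\mathbb P(E_i)\le1/2$ for all large $i$.

Return to the stochastic environment. For large $i$, the event $E_i^c$ requires at least $M$ uses of $f$ in $(t_{i-1},t_{i+1}]$. Each slot lies in at most two such intervals. The expected number of uses of $f$ through slot $T$ is thus at least
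$$(1-o(1))\frac M4\cdot\frac{\ln T}{\ln(1+\rho)}\ge(1-o(1))\frac{M\mu(k)\ln T}{16\Delta(f)}.$$
Multiply by $\Delta(f)$ and sum over $f>k$. ∎

*Proof of Theorem 7.* Let $d=1+\lceil\log_2T\rceil$ and $\varsigma^2=1/(512d\ln T)$. Assign an independent $N(0,\varsigma^2)$ variable to each dyadic interval of length at most $2^{d-1}$. Let $G_t$ be the sum of the variables of the $d$ intervals containing $t$.

Put $\varepsilon=24R_M/T\le1/8$, and fix $\kappa\in\{0,1/4\}$. Call a channel *ripe* at $t$ if $t>M$ and it is $M$-settled. The loss is $1/2+G_t$ plus a shift, clipped to $[0,1]$.

- In environment $1$, channel $1$ has shift $0$. Every other channel has shift $\varepsilon$ when ripe and $\varepsilon+\kappa$ otherwise.
- Environment $f\ne1$ is the same, except that channel $f$ has shift $-\varepsilon$ when ripe.

All these environments have memory $M$, and environment $1$ is oblivious if $\kappa=0$. Since $\mathbb P(\max_{t\le T}|G_t|>1/8)\le2T^{-3}$, the expected regret computed from the shifts differs from the true one by at most $1$.

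Let $N_f$ count the uses of $f\ne1$. Comparison with channel $1$ in environment $1$, and with channel $f$ in environment $f$, gives
$$\varepsilon\,\mathbb E_1N_f\le R_M+1,\qquad\varepsilon\,\mathbb E_f(T-N_f)\le R_M+1+M/2.$$
Both right sides are at most $3R_M$. So the event $\{N_f>T/2\}$ has probability at most $1/4$ in environment $1$, and at least $3/4$ in environment $f$. By Pinsker's inequality, the relative entropy between the two interactions is at least $1/2$.

We next bound this relative entropy from above. Fix the receiver's random seed. Reveal in each slot the unclipped loss, minus $1/2$ and minus the shift prescribed by environment $1$. The revealed vector is $G$ in environment $1$ and $G+v$ in environment $f$. Here $v_t=-2\varepsilon\mathbf 1\{f\text{ is ripe at }t\}$ is a function of the earlier revealed values.

Write the covariance of $G$ as $\Sigma=LL^\top$, with $L$ lower triangular. Then $L^{-1}v$ is predictable, and the chain rule gives relative entropy $\frac12\mathbb E_1[v^\top\Sigma^{-1}v]$. Moreover, $\Sigma=\varsigma^2\sum_I\mathbf 1_I\mathbf 1_I^\top$, with the sum over dyadic intervals. Every representation $v=\sum_Ib_I\mathbf 1_I$ therefore gives $v^\top\Sigma^{-1}v\le\sum_Ib_I^2/\varsigma^2$.

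Let $D_f$ be the number of maximal intervals on which $f$ is ripe. Each is a disjoint union of at most $2d$ dyadic intervals. Averaging over the seed, we obtain
$$\frac12\le\frac{4d\varepsilon^2}{\varsigma^2}\,\mathbb E_1D_f,\qquad\text{so}\qquad\mathbb E_1D_f\ge\frac{c_0}{\varepsilon^2\ln^3T}.$$

Each ripe interval is preceded by $M$ unripe uses of the same channel, and these uses are disjoint for different intervals. The regret computed from the shifts in environment $1$ is therefore at least
$$\frac{c_0(n-1)M(\varepsilon+\kappa)}{\varepsilon^2\ln^3T}.$$
It is at most $2R_M$ when $\kappa=1/4$, and at most $2R_0$ when $\kappa=0$. Substituting $\varepsilon=24R_M/T$ proves both inequalities. ∎

## VII. Computationally Efficient Implementation

AC never lists the $\binom nk$ strategies. Each optimization problem is separable and has a single coupling constraint, so it reduces to monotone one-dimensional searches. Our analysis assumes exact solutions.

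To draw a strategy with mean $p$, place intervals of lengths $p(1),\dots,p(n)$ consecutively in $[0,k)$. Select those containing one of $U,U+1,\dots,U+k-1$, where $U$ is uniform on $[0,1)$. This takes $O(n)$ operations. The whole algorithm stores $O(n)$ numbers.

## VIII. Conclusion and Future Works

A receiver need not decide in advance whether a jammer reacts to it. Protection against memory $M$ costs only a constant factor against oblivious jammers. On stochastic channels it costs an additive term of order $nM\ln T$, and that term is necessary for $k\le n/2$.

Some questions remain open. The adversarial lower bounds are proved only for $k=1$ and leave logarithmic gaps. With several channels observed at once, better rates may be possible. When $1\le m\ll M$, we do not know whether the second term of Theorem 2 can be reduced to $m\sqrt{knT}$. Theorems 3 and 4 assume a unique optimal strategy. Finally, the mixed and obliviously contaminated regimes of [1] are covered here only by the general adversarial bounds.
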